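\documentclass[envcountsame]{llncs}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\el}{\ensuremath{\mathcal{E\!L}}\xspace}
\newcommand{\Imc}{\ensuremath{\mathcal{I}}\xspace}
\newcommand{\Jmc}{\ensuremath{\mathcal{J}}\xspace}
\newcommand{\Kmc}{\ensuremath{\mathcal{K}}\xspace}
\newcommand{\Fmc}{\ensuremath{\mathcal{F}}\xspace}

\begin{document}

\title{A Pigeonhole Proof of the NExpTime Upper Bound for Statistical \el and \ALC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Pe\~naloza and Potyka
that consistency of statistical \el knowledge bases is in {\sc NExpTime}.
One application of the pigeonhole principle shows that a smallest model has at
most exponentially many elements, so that it can be guessed and checked.
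The proof uses neither linear nor integer programming, and covers all of
Statistical \ALC with numbers written in binary.
\end{abstract}

\section{Introduction}

Statistical description logics describe a finite population through the
relative sizes of its parts. A typical statement is ``between $10\%$ and
$15\%$ of the employees supervise a trainee.'' Pe\~naloza and
Potyka~\cite{PP17} introduced Statistical \ALC and its fragment Statistical \el
to reason with such statements. Their main upper bound, which is the theorem
that we reprove here, says that consistency of statistical \el knowledge bases
is in {\sc NExpTime}.

For classical \ALC, a bound of this kind is easy to obtain. One keeps a single
element of each type, which leaves a model small enough to be guessed. This
operation destroys proportions. The existing proofs therefore introduce a
variable for the number of elements of each type and appeal to a decision
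procedure for linear arithmetic. In~\cite{PP17}, this is integer programming.
The simplest earlier proof that we know is due to Baader and Ecke~\cite{BE17}.
It combines type elimination with linear programming and yields the better
bound {\sc ExpTime}, which Bednarczyk~\cite{Bed21} showed to be optimal.

We show that the classical argument survives if elements are deleted
\emph{in proportion}. We run through the elements of all types simultaneously,
at speeds proportional to their frequencies, and record a rounding error for
each concept in the knowledge base. In a large model, there are two moments at
which these errors are nearly the same. Deleting everything between the two
moments leaves a smaller model. This proof needs no normal form, no translation
into arithmetic, no elimination procedure, and no external theorem.

Section~\ref{sec:logic} fixes the notation, and Section~\ref{sec:small}
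contains the entire proof. Two supplements follow, on which the proof does not
depend. Section~\ref{sec:det} recovers the {\sc ExpTime} bound without linear
programming. Section~\ref{sec:hard} addresses the other two complexity claims
of~\cite{PP17}: a single reduction confirms {\sc NP}-hardness and shows that
the claimed tractability of $m$-necessity for open minded knowledge bases fails
unless $\textsc{P}=\textsc{NP}$. Section~\ref{sec:related} compares the proofs
and gives the sources of the ideas that we use.

\section{Statistical \ALC}
\label{sec:logic}

We use the logic of~\cite{PP17}. Its \emph{concepts} are generated by
$C ::= \top \mid A \mid \neg C \mid C\sqcap C \mid \exists r.C$, with $A$
ranging over concept names and $r$ over role names. An \emph{interpretation}
\Imc has a finite, non-empty domain $\Delta$, and assigns a set
$A^{\Imc}\subseteq\Delta$ to each $A$ and a relation
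$r^{\Imc}\subseteq\Delta\times\Delta$ to each $r$. The constructors $\top$,
$\neg$ and $\sqcap$ denote $\Delta$, complement and intersection, and
$(\exists r.C)^{\Imc}$ consists of the elements with an $r^{\Imc}$-successor in
$C^{\Imc}$. We write $[C]^{\Imc}$ for $|C^{\Imc}|$.

\begin{definition}[Conditionals, Models]
A \emph{conditional} $(C\mid D)[\ell,u]$ is given by two concepts $C,D$ and two
rationals $0\le\ell\le u\le 1$. It is \emph{satisfied} by \Imc if
\begin{equation}
\label{eq:sat}
[C\sqcap D]^{\Imc}-\ell\cdot[D]^{\Imc}\ge 0
\qquad\text{and}\qquad
u\cdot[D]^{\Imc}-[C\sqcap D]^{\Imc}\ge 0 .
\end{equation}
A \emph{statistical \ALC knowledge base} (KB) is a finite set of conditionals.
It is a \emph{statistical \el KB} if it does not use $\neg$. A \emph{model} of
a KB is an interpretation satisfying all its conditionals, and a KB is
\emph{consistent} if it has a model.
\end{definition}
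Condition~\eqref{eq:sat} says that $D^{\Imc}$ is empty or
$[C\sqcap D]^{\Imc}/[D]^{\Imc}\in[\ell,u]$. In particular, $(C\mid D)[1,1]$
expresses $D^{\Imc}\subseteq C^{\Imc}$. We abbreviate this conditional by
$D\sqsubseteq C$, so concept inclusions need no separate treatment. The
\emph{size} of a KB is its length when the bounds are written as fractions of
binary integers.

\begin{example}
Every model of $\{(A\mid\top)[1/q,1/q]\}$ has at least $q$ elements, although
the KB distinguishes only two kinds of elements and has size $O(\log q)$.
Thus, even smallest models can be exponentially large.
\end{example}

\section{Small Models}
\label{sec:small}

Fix a statistical \ALC KB \Kmc. Let $\Gamma$ consist of the concepts
$C\sqcap D$ for $(C\mid D)[\ell,u]\in\Kmc$, together with all their
subconcepts. Let $n:=|\Gamma|$, let $q$ be the largest denominator of a bound
in \Kmc (or $1$ if \Kmc is empty), and put
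\[
N:=2^n\cdot(2^{n+1}q)^n .
\]
Given an interpretation \Imc with domain $\Delta$, we put two elements into the
same \emph{class} if they belong to the same concepts from $\Gamma$. There are
at most $2^n$ classes, and $X^{\Imc}$ is a union of classes for each
$X\in\Gamma$. We first record the usual filtration argument: as far as concepts
are concerned, we may delete any elements, provided that no class disappears.

\begin{lemma}[Filtration]
\label{lem:filtration}
If $\Delta'\subseteq\Delta$ meets every class, then there is an interpretation
\Jmc with domain $\Delta'$ such that $X^{\Jmc}=X^{\Imc}\cap\Delta'$ for all
$X\in\Gamma$.
\end{lemma}
\begin{proof}
For each $e\in\Delta$, choose $\pi(e)\in\Delta'$ in the class of $e$. Set
$A^{\Jmc}:=A^{\Imc}\cap\Delta'$ and
$r^{\Jmc}:=\{(d,\pi(e))\mid d\in\Delta',\ (d,e)\in r^{\Imc}\}$. We use induction
on $X$, where only the case $X=\exists r.Y$ is not immediate. An element
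$d\in\Delta'$ is in $(\exists r.Y)^{\Jmc}$ iff it has an $r^{\Imc}$-successor
$e$ with $\pi(e)\in Y^{\Jmc}$. By induction and the choice of $\pi$, we have
$\pi(e)\in Y^{\Jmc}$ iff $\pi(e)\in Y^{\Imc}$ iff $e\in Y^{\Imc}$.
\qed
\end{proof}
It remains to choose the deleted elements so that the conditionals stay true.

\begin{proposition}[Small Models]
\label{prop:small}
If \Kmc is consistent, then it has a model with at most $N$ elements.
\end{proposition}
\begin{proof}
Let \Imc be a model whose domain $\Delta$ is as small as possible, and suppose
that $|\Delta|>N$. Then a largest class has $M>(2^{n+1}q)^n$ elements.

Order each class arbitrarily. For $k=1,\dots,M$, let $\Delta_k$ consist of the
first $\lceil\frac{k}{M}|P|\rceil$ elements of every class $P$. Then $\Delta_1$
meets every class. Moreover,
$\Delta_1\subsetneq\dots\subsetneq\Delta_M$, because a largest class
contributes a new element at each step. Consider the rounding errors
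\[
\varepsilon_k(X):=|X^{\Imc}\cap\Delta_k|-\tfrac{k}{M}\,[X]^{\Imc}
\qquad(X\in\Gamma).
\]
Each class inside $X^{\Imc}$ contributes a number in $[0,1)$ to
$\varepsilon_k(X)$. Hence the $M$ vectors $\varepsilon_k$ lie in $[0,2^n)^n$.
This cube splits into $(2^{n+1}q)^n<M$ half-open cubes of side $\frac1{2q}$.
By the pigeonhole principle, there are $j<k$ such that
$|\varepsilon_j(X)-\varepsilon_k(X)|<\frac1{2q}$ for all $X\in\Gamma$.

Delete $\Delta_k\setminus\Delta_j$ from $\Delta$. What remains is a proper
subset of $\Delta$ that contains $\Delta_1$. Lemma~\ref{lem:filtration} gives
an interpretation \Jmc on this subset such that, for all $X\in\Gamma$,
\[
[X]^{\Jmc}
=[X]^{\Imc}-|X^{\Imc}\cap\Delta_k|+|X^{\Imc}\cap\Delta_j|
=\lambda\,[X]^{\Imc}+\varepsilon_j(X)-\varepsilon_k(X),
\]
where $\lambda:=1-\frac{k-j}{M}>0$. That is, all counts have been multiplied by
the same factor, up to an error of less than $\frac1{2q}$.

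Take a conditional of \Kmc and either of the two left-hand sides
in~\eqref{eq:sat}. Let $g^{\Imc}\ge0$ and $g^{\Jmc}$ be its values in \Imc and
\Jmc. It involves two counts, with coefficients in $[-1,1]$, so
\[
g^{\Jmc}>\lambda\,g^{\Imc}-\tfrac1q\ge-\tfrac1q .
\]
But $g^{\Jmc}$ is a fraction with denominator at most $q$, and hence
$g^{\Jmc}\ge0$. Thus \Jmc is a smaller model of \Kmc, a contradiction.
\qed
\end{proof}

If \Kmc has size $s$, then $n\le s$ and $q\le2^s$, so $N=2^{O(s^2)}$. To decide
consistency, guess an interpretation of the names in \Kmc over at most $N$
elements, evaluate the concepts in $\Gamma$ bottom-up, and
check~\eqref{eq:sat} for each conditional. This takes time polynomial in $s$
and $N$, which proves the theorem.

\begin{theorem}
\label{thm:main}
Consistency of statistical \ALC KBs, and in particular of statistical \el KBs,
is in {\sc NExpTime}.
\end{theorem}

\section{Deterministic Reasoning}
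\label{sec:det}

Proposition~\ref{prop:small} also removes linear programming from the type
elimination method of~\cite{BE17}. Since only counts up to $N$ matter, we can
afford to tabulate all of them.

A \emph{type} is a set $t\subseteq\Gamma$ that respects the Boolean
constructors: for the concepts $\top$, $\neg X$ and $X\sqcap Y$ that occur in
$\Gamma$, we require that $\top\in t$, that $\neg X\in t$ iff $X\notin t$, and
that $X\sqcap Y\in t$ iff $X,Y\in t$. We write $t\to_r t'$ if, for every
$\exists r.X\in\Gamma$, $X\in t'$ implies $\exists r.X\in t$. A list of types,
possibly with repetitions, is \emph{balanced} if~\eqref{eq:sat} holds for all
conditionals of \Kmc when $[X]^{\Imc}$ is replaced by the number of entries
that contain $X$. Starting with the set $S$ of all types, we remove a type $t$
from $S$ whenever
\begin{enumerate}
\item[(a)] for some $\exists r.X\in t$, there is no $t'\in S$ with $X\in t'$
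and $t\to_r t'$, or
\item[(b)] $t$ occurs in no balanced list over $S$ of length at most $N$.
\end{enumerate}

\begin{lemma}
\Kmc is consistent iff $S\neq\emptyset$ when no further type can be removed.
\end{lemma}
\begin{proof}
Suppose that \Kmc is consistent, and let \Imc be a model with at most $N$
elements. The types $\{X\in\Gamma\mid d\in X^{\Imc}\}$ of its elements $d$ form
a balanced list. As long as all of them are in $S$, neither (a) nor (b) applies
to any of them. Hence none of them is ever removed.

Conversely, suppose that the final set $S$ is non-empty. For each $t\in S$,
choose a balanced list over $S$ that contains $t$. The concatenation
$t_1,\dots,t_L$ of these lists is balanced, since the
inequalities~\eqref{eq:sat} can be added. On the domain $\{1,\dots,L\}$, set
$A^{\Imc}:=\{d\mid A\in t_d\}$ and $r^{\Imc}:=\{(d,e)\mid t_d\to_r t_e\}$.
By induction on $X\in\Gamma$, we have $d\in X^{\Imc}$ iff $X\in t_d$. For
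existential restrictions, ``only if'' follows from the definition of $\to_r$,
and ``if'' holds because (a) does not apply to $t_d$ and every member of $S$
occurs in the list. As the list is balanced, \Imc is a model of \Kmc.
\qed
\end{proof}
There are at most $2^n$ removals, and (a) is tested by inspecting $S$. For (b),
note that whether a list is balanced depends only on its vector of counts,
which lies in $\{0,\dots,N\}^\Gamma$. For $i=1,\dots,N$, we compute the set of
count vectors of the lists over $S$ that have length $i$ and begin with $t$.
Each set arises from the previous one by adding the characteristic vectors of
the members of $S$, and has at most $(N+1)^n=2^{O(s^3)}$ elements. The whole
procedure therefore takes time $2^{O(s^3)}$.

\begin{theorem}[Baader and Ecke]
Consistency of statistical \ALC KBs is in {\sc ExpTime}.
\end{theorem}

\section{Hardness and Open Minded KBs}
\label{sec:hard}

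A statistical \el KB is \emph{open minded} if all its upper bounds are $1$.
A concept $Z$ is \emph{$m$-necessary} in such a KB if every model satisfies
$(Z\mid\top)[m,1]$.\footnote{This is the meaning used in the correctness
theorem of~\cite{PP17}. If $m$ is instead required to be the exact infimum of
$[Z]^{\Imc}/[\top]^{\Imc}$ over all models, then Lemma~\ref{lem:split} gives
{\sc NP}-hardness for $m=0$.}
In~\cite{PP17}, consistency in Statistical \el is shown to be {\sc NP}-hard,
and $m$-necessity is claimed to be in {\sc P}. The hardness proof there uses
pairs of concepts that each cover half of the domain. We observe that this
device also works without upper bounds.

Let \Fmc be a family of non-empty subsets of a finite set $V$. A
\emph{splitting} is a colouring of $V$ in red and green in which every
$F\in\Fmc$ receives both colours. Deciding whether a splitting exists is
{\sc NP}-complete~\cite[Problem~SP4]{GJ79}. Let $\Kmc_{\Fmc}$ be the open
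minded KB that contains, for all $x\in V$ and $F\in\Fmc$,
\[
(R_x\mid\top)[\tfrac12,1],\quad (G_x\mid\top)[\tfrac12,1],\quad
R_x\sqcap G_x\sqsubseteq Z,\quad R_F\sqsubseteq Z,\quad G_F\sqsubseteq Z .
\]
Here $R_x$, $G_x$ and $Z$ are concept names, and $R_F$ and $G_F$ are the
conjunctions of the $R_y$ and of the $G_y$, respectively, over $y\in F$.

\begin{lemma}
\label{lem:split}
If there is a splitting, then $\Kmc_{\Fmc}$ has a model in which $Z$ is empty.
Otherwise, $Z$ is $\frac1{|V|+1}$-necessary in $\Kmc_{\Fmc}$.
\end{lemma}
\begin{proof}
Given a splitting, take the domain $\{1,2\}$. Interpret $(R_x,G_x)$ as
$(\{1\},\{2\})$ for red $x$ and as $(\{2\},\{1\})$ for green $x$. All left-hand
sides of the inclusions are then empty, so we can leave $Z$ empty.

Now suppose that there is no splitting, and let \Imc be a model. For each $x$,
the number of elements outside $R_x^{\Imc}\cup G_x^{\Imc}$ is
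\[
[\top]^{\Imc}-[R_x]^{\Imc}-[G_x]^{\Imc}+[R_x\sqcap G_x]^{\Imc}\le[Z]^{\Imc}.
\]
Every element outside $Z^{\Imc}$ lies outside $R_x^{\Imc}\cup G_x^{\Imc}$ for
some $x$, since it would otherwise define a splitting. Hence
$[\top]^{\Imc}-[Z]^{\Imc}\le|V|\cdot[Z]^{\Imc}$.
\qed
\end{proof}
Thus a splitting exists iff $\Kmc_{\Fmc}\cup\{(Z\mid\top)[0,0]\}$ is
consistent, and also iff $Z$ is not $\frac1{|V|+1}$-necessary in $\Kmc_{\Fmc}$.

\begin{theorem}
Consistency of statistical \el KBs is {\sc NP}-hard. Deciding $m$-necessity in
open minded KBs, with $m$ part of the input, is {\sc coNP}-hard.
\end{theorem}

\section{Related Work}
\label{sec:related}

The proof in~\cite{PP17} normalizes the KB, builds a family of integer programs
with one variable per type, turns their solutions into models, and invokes
membership of integer programming in {\sc NP}. In the arXiv version of June
2017, the step from solutions to models has a gap. For inclusions
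$A\sqsubseteq\exists r.B$ and $\exists r.C\sqsubseteq D$, the programs demand
an element in $B$ but not in $C$ whenever there is an element in $A$ but not in
$D$. They do this for each $C$ separately, whereas one successor may have to
avoid several such concepts at once.

\begin{example}
Let the KB consist of $\top\sqsubseteq\exists r.\top$, $(D\mid\top)[0,0]$ and
$(C_1\mid C_2)[0,0]$, together with $\exists r.C_i\sqsubseteq D$ and
$(C_i\mid\top)[\frac12,\frac12]$ for $i=1,2$. It is inconsistent: $C_1$ and
$C_2$ cover the domain, so every element must belong to $D$. Nevertheless, one
element that is only in $C_1$ and one that is only in $C_2$ give a solution of
one of the programs.
\end{example}
This difficulty does not arise in Section~\ref{sec:small}, where all role edges
are inherited from a given model.

Baader and Ecke~\cite{BE17} treat statistical KBs as a special case of
cardinality constraints on \ALC concepts; see~\cite{BBR20} for extensions.
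They prove a {\sc NExpTime} bound for general constraints through
quantifier-free Boolean algebra with Presburger arithmetic. For a restricted
class that includes conditionals, they obtain {\sc ExpTime} by type
elimination, solving systems of linear inequalities along the way. The
procedure of Section~\ref{sec:det} follows theirs, with dynamic programming in
the style of Papadimitriou~\cite{Pap81} in place of linear programming.

If only {\sc NExpTime} is wanted, their argument can be shortened by guessing
the set of surviving types. One must then still translate between models and
solutions in both directions, and still needs a theorem on the complexity of
linear inequalities or on the size of their solutions. In the same way, an
exponential bound on model size can be derived from the bounds on integer
solutions in~\cite{Pap81}. Our contribution is therefore the direct proof of
Proposition~\ref{prop:small}, which replaces both the translation and the
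imported theorem.

The ingredients of that proof have precedents. Lemma~\ref{lem:filtration} is a
form of the standard filtration technique~\cite{BHLS17}. Placing rounding
errors in small boxes goes back to Dirichlet's theorem on simultaneous
approximation. Buchin et al.~\cite{BMMP12} and Eisenbrand and
Weismantel~\cite{EW20} order a family of vectors so that its partial sums stay
bounded, and then extract the segment between two close or equal partial sums.
They obtain the order from the Steinitz lemma. We can do without that lemma,
because an error as large as the number of classes is harmless when only $n$
counts are tracked. It is enough to interleave the classes proportionally.
Gupta et al.~\cite{GJSZ25} use such an interleaving, together with the Steinitz
lemma, for block-structured integer programs.

\section{Conclusions}

We have proved the {\sc NExpTime} bound for Statistical \el, and for all of
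Statistical \ALC, from filtration and the pigeonhole principle. The argument
rests on two facts: a large model can be scaled down with a small additive
error, and a conditional cannot be violated by less than $1/q$. The resulting
bound on model size also suffices for the optimal {\sc ExpTime} bound.

The concept constructors enter the proof of Proposition~\ref{prop:small} only
through Lemma~\ref{lem:filtration}. That lemma fails in the presence of number
restrictions, and it would be interesting to find an equally direct argument
for that case.

\end{document}
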